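# How Far Is a Multivariate $t$ Network from a Graphical Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust co-expression methods model gene loadings by a multivariate $t$-distribution with a sparse precision matrix. This distribution satisfies no exact conditional independence, but with $p$ genes each missing edge violates it by only $O(p^{-2})$ nats. We ask whether the distribution is therefore close to some graphical model. For a well-conditioned sparse network, we show that the smallest Kullback–Leibler divergence to a Markov random field with $m$ edges and $\bar m$ non-edges is of order $\bar m/(m+p)$. This holds uniformly in the edge budget and allows arbitrary potentials on cliques of any size. Undirected graphs improve on Bayesian networks, but only by a constant factor. In total variation, the largest overlap with a Bayesian network of edge density $\alpha$ is of order $\sqrt{\alpha\log(1/\alpha)}$.

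## 1 Introduction

A gene co-expression network (GCN) is drawn as a graph, and it is tempting to use that graph as a graphical model. For Gaussian data this is justified. Transcriptome data contain outliers, however, and so Pandeva et al. [1], following Finegold and Drton [2], give the gene loadings a multivariate $t$-distribution and read the GCN from its sparse precision matrix $\Theta$. They also point out a cost of this choice: the distribution factorizes over a directed acyclic graph (DAG) only if the DAG is complete [1, Lemma C.1].

That lemma does not say how large the failure is, and there is reason to expect it to be small. The only obstruction is one latent scale, which thousands of genes determine almost exactly. If $\Theta_{ij}=0$, the conditional mutual information of genes $i$ and $j$ given all others is asymptotic to $1/(2p^2)$ (Appendix C.1). Even summed over all pairs, these defects come to at most about $1/4$.

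We determine how many edges a graphical model needs in order to approximate the $t$-distribution. The pairwise calculation is misleading for sparse graphs: at average degree $d$, the divergence is of order $p/d$. It tends to zero only when almost every pair of genes is joined.

The main difficulty is the lower bound for undirected graphs, where the best approximation has no closed form. We obtain it by constructing a distribution that has the clique marginals of a Gaussian scale mixture but larger entropy. Section 2 states the results, and Section 3 describes the approximations that attain them. Related work and proofs are in the appendices.

## 2 Graphical Approximation of $t$-Distributed Gene Loadings

**Definition 2.1.** Let $P=t_p(\nu,\mu,\Sigma)$ with $\nu>2$ and $p\ge5$. This is the law of
$$X=\mu+Z/\sqrt\tau,\qquad Z\sim\mathcal N(0,\Sigma),\quad \tau\sim\Gamma(\nu/2,\nu/2)\text{ independent}.$$
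Write $f$ for its density.

1. The GCN is the graph of $\Theta=\Sigma^{-1}$ and has $m_\Theta$ edges. The smallest eigenvalue of the correlation matrix of $\Sigma$ is $\lambda$.
2. For an undirected graph $G$, $\mathcal M(G)$ consists of all laws $Q$ with a density $q$ that satisfy the global Markov property. For a DAG, it consists of all laws whose density factorizes over $G$.
3. The *divergence* and the *overlap* of $G$ are
$$K(G)=\inf_{Q\in\mathcal M(G)}\mathrm{KL}(P\|Q),\qquad O(G)=1-\inf_{Q\in\mathcal M(G)}\mathrm{TV}(P,Q).$$

No parametric form or smoothness is imposed on $Q$. For a number of edges $m$, we put $\bar m=\binom p2-m$. The constants $c,C>0$ depend only on $\nu$ and may change from line to line.

### 2.1 Approximation Guarantees

Our main result says that the optimal divergence is, up to constants, the ratio of non-edges to edges.

**Theorem 2.1.**

(a) Every undirected graph $G$ with $m$ edges satisfies
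$$K(G)\ge c\max\Big\{\frac{\bar m}{p^2},\ \frac{\lambda^2\,\bar m}{m+m_\Theta+p}\Big\}.$$

(b) If $2m_\Theta\le m\le\binom p2$, some undirected graph $G$ with at most $m$ edges satisfies
$$K(G)\le C\,\frac{\bar m}{m+p}.$$

The two bounds match for every budget $m\ge2m_\Theta$ when $\lambda$ is bounded below. The first term in (a) does not involve $\Sigma$, so $K(G)\to0$ always forces $\bar m=o(p^2)$.

Next we compare directed and undirected models. We take $\Sigma$ diagonal, so that all dependence comes from the latent scale.

**Proposition 2.1.** Let $\Sigma$ be diagonal, and suppose that $d=2m/p$ satisfies $d\to\infty$ and $d/p\to0$. Minimizing over graphs with at most $m$ edges gives
$$\min_{G\text{ DAG}}K(G)=(1+o(1))\frac pd,\qquad \Big(\frac1{16}-o(1)\Big)\frac pd\le\min_{G\text{ undirected}}K(G)\le\Big(\frac14+o(1)\Big)\frac pd .$$

A large divergence could in principle be caused by rare events. The last result shows that a single draw distinguishes $P$ from any given sparse graphical model.

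**Theorem 2.2.** Let $\Sigma$ be arbitrary and put $\alpha=(m+p)/p^2$.

(a) Every DAG $G$ with $m$ edges satisfies
$$O(G)\le\min\big\{1-c\,\bar m/p^2,\ C\sqrt{\alpha\log(1/\alpha)}\big\}.$$

(b) If $\mathcal N(0,\Sigma)$ factorizes over a DAG with at most $m/2$ edges, then some DAG $G$ with at most $m$ edges satisfies $O(G)\ge c\sqrt{\alpha\log(1/\alpha)}$.

(c) Every undirected graph $G$ with $m$ edges satisfies $O(G)\le C\sqrt{\beta\log(2+1/\beta)}$, where $\beta=p\alpha^2$.

## 3 Construction of the Approximations

A sparse model has to pass the latent scale between genes using observed variables only. We use two ways of doing this.

### 3.1 The Hub Model

Choose $k$ hub genes and give them their true joint law. Under $P$, the other $r=p-k$ genes are conditionally $t$-distributed with $\nu+k$ degrees of freedom. Replace this conditional law by the Gaussian with the same mean and covariance.

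The conditional precision matrix is a submatrix of $\Theta$ multiplied by a function of the hubs. The resulting density therefore factorizes over the GCN with all edges at the hubs added. This model attains Theorems 2.1(b) and 2.2(b).

### 3.2 The Hypercube Model

Let $\mu=0$ and $\Sigma=I$. A *block* consists of $N=2^\Delta$ cells of $n$ genes, indexed by the vertices of the $\Delta$-dimensional hypercube. One cell $o$ is the root. For each cell $a$, put $\ell_a=\log(|x_a|^2/n)$.

Give the cells independent uniform directions, and give $\ell_o$ its true law. Independently, give the differences $(\ell_a-\ell_o)_{a\ne o}$ the Gaussian density proportional to
$$\exp\Big(-\frac1{2\Delta s^2}\sum_{\{a,b\}\text{ edge}}(\ell_a-\ell_b)^2\Big),\qquad s^2=\operatorname{Var}(\log\chi_n^2).\tag{1}$$
The density factorizes over unions of two adjacent cells, so each gene has fewer than $(\Delta+1)n$ neighbors in its block.

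The full model uses as many blocks as fit. They share one root cell and are conditionally independent given it. The leftover genes form a clique with the root cell and receive their true conditional law given that cell. This model attains the constant $1/4$ in Proposition 2.1.

## 4 Discussion

The failure of the Markov property observed in [1] grows with the number of genes, although each pairwise violation vanishes. No sparse graph repairs it, whatever potentials are used. This does not affect the interpretation of the GCN through conditional uncorrelatedness. It does mean that a graphical model for the loadings must either keep $\tau$ as a latent node or be nearly complete.

Three refinements remain open. We do not determine the undirected constant within $[1/16,1/4]$. We do not know whether the factor $\lambda^2$ in Theorem 2.1 is necessary. Finally, Theorem 2.2(c) gives vanishing overlap for undirected graphs only at average degree $o(\sqrt p)$, whereas for DAGs we obtain the full range $o(p)$.

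## A Related Work

*Exact Markov properties.* The absence of conditional independence in non-Gaussian elliptical laws is known [3], and Rossell and Zwiernik [4] study the dependence that remains at a zero partial correlation. Mamane and Seck [5] characterize the pairwise Markov property for copulas, including the Student copula. Conditional independence is closed in total variation [6], so the distance to a fixed incomplete graph is positive. That argument gives no rate.

*Approximation by sparse models.* The entropy of the $t$-distribution is explicit [7]. Combined with the projection formula of Chow and Liu [8], it gives $K(G)$ for DAGs, so the directed half of Proposition 2.1 is a short calculation from known facts. The formula does not apply to non-chordal undirected graphs or to total variation. In a related setting, Bresler and Nagaraj [9] show that Ising models on expanders approximate the low-order moments of the Curie–Weiss model on average. Our question concerns the whole distribution, and we know of no earlier bounds of the kind in Theorems 2.1 and 2.2.

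*Tools.* The duality between likelihood and maximum entropy under fixed marginals is classical; see [10] for the Gaussian case. The constant $1/16$ uses a determinant inequality of Csikvári and Szegedy [11], which Theorem 2.1 does not need. Appendix D uses the standard Hellinger process [12].

## B Lower Bounds for Undirected Graphs

Shifting and rescaling coordinates preserves all Markov properties. We therefore assume throughout the appendices that $\mu=0$ and $\Sigma_{ii}=1$. We write $H$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Two symmetric matrices *agree on $G$* if their diagonal entries and their entries on edges coincide.

### B.1 Changing Conditional Covariances on Non-edges

**Lemma B.1.** Let $Q\in\mathcal M(G)$ with $\mathrm{KL}(P\|Q)<\infty$. Let $(y,A,A')$ be random, where $y\in\mathbb R^p$ and $A,A'$ are positive definite and agree on $G$. Let $P_1$ and $P'$ be the resulting mixtures of $\mathcal N(y,A)$ and $\mathcal N(y,A')$. If $P_1$ is bounded by a multiple of $P$ and $P'$ has finite second moments, then
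$$-\int\log q\,dP_1\ge H(P').$$

*Proof.* We have $\log q\in L^1(P)$. Since $f$ has polynomial tails, $\log q$ is integrable against every Gaussian density $\phi$ and its derivatives, locally uniformly in the parameters of $\phi$.

For a non-edge $ij$, the Markov property gives $\log q(x)=u(x_{-i})+v(x_{-j})$ almost everywhere. Thus mixed finite differences of $\log q$ in directions $i,j$ vanish. Moving these differences onto $\phi$ and passing to the limit gives $\int\log q\;\partial_i\partial_j\phi=0$.

Now $\partial_i\partial_j\phi$ is the derivative of $\phi$ with respect to the covariance entry $A_{ij}=A_{ji}$. Integrating along the segment from $A$ to $A'$ yields
$$\int\log q\,d\mathcal N(y,A)=\int\log q\,d\mathcal N(y,A').$$

We may assume $H(P')>-\infty$. The density $f'$ of $P'$ then satisfies $\log f'\in L^1(P')$. Insert $\log q\le\log f'+q/f'-1$ on the right and average over $(y,A,A')$. ∎

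### B.2 Dense Graphs

**Lemma B.2.** For every $\Sigma$ and every undirected $G$, $K(G)\ge c\,\bar m/p^2$.

*Proof.* Assume $\bar m\ge1$. Let $\mathcal L$ be the space of matrices $\Sigma^{-1/2}A\Sigma^{-1/2}$ with $A$ symmetric and supported on non-edges. It has dimension $\bar m$. Let $\Pi$ be the Frobenius projection onto $\mathcal L$. For $z\sim\mathcal N(0,I)$, put
$$U(z)=\frac{zz^\top}{|z|^2}-\frac Ip,\qquad D=\Pi U(z).$$
Then $\|D\|_F\le1$.

For symmetric $A$,
$$\mathbb E\langle U(z),A\rangle^2=\frac{2}{p(p+2)}\Big(\|A\|_F^2-\frac{(\operatorname{tr}A)^2}p\Big).$$
Over an orthonormal basis of $\mathcal L$, the terms in parentheses sum to $\bar m-\|\Pi I\|_F^2/p\ge\bar m-1$. If $\bar m=1$, the basis matrix has rank two and the sum is at least $1-2/p$. In both cases
$$\mathbb E\|D\|_F^2\ge\frac{\bar m}{p(p+2)}.\tag{2}$$

For $0\le t\le1/2$, let $Y\mid z\sim\mathcal N(z/\sqrt2,(I-tD)/2)$, independently of $\tau$. Let $P_t$ be the law of $\Sigma^{1/2}Y/\sqrt\tau$, so that $P_0=P$. Put
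$$\varphi(r)=\tfrac{\nu+p}2\log(\nu\tau+r),\qquad F(t)=\mathbb E\,\varphi(|Y|^2).$$
Up to a constant, $F(t)$ equals $-\int\log f\,dP_t$. Lemma B.1 gives
$$K(G)\ge H(P_t)-H(P)=F(t)-F(0)-\mathrm{KL}(P_t\|P).\tag{3}$$
By data processing, and because $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the last divergence is at most $t^2\,\mathbb E\|D\|_F^2/2$.

*First derivative.* Let $\mathcal D=\sum_{i,j}D_{ij}\partial_i\partial_j$ act on $y\mapsto\varphi(|y|^2)$. Gaussian differentiation gives
$$F'(0)=-\tfrac14\mathbb E\,\mathcal D\varphi=-\tfrac14\mathbb E\big[2\varphi'\operatorname{tr}D+4\varphi''\,Y^\top DY\big].$$
At $t=0$ we have $z\mid Y\sim\mathcal N(Y/\sqrt2,I/2)$. By rotation invariance, $\mathbb E[U(z)\mid Y]=b\,U(Y)$, where
$$b=\frac{\mathbb E[\cos^2\angle(z,Y)\mid Y]-1/p}{1-1/p}$$
depends only on $|Y|$. It is positive, because the component of $z$ along $Y$ has nonzero mean. Since $U(Y)$ is centered and independent of $|Y|$, the terms containing $\operatorname{tr}D$ vanish, and
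$$F'(0)=\mathbb E\Big[\frac{(\nu+p)|Y|^2\,b}{2(\nu\tau+|Y|^2)^2}\Big]\;\mathbb E\|D\|_F^2 .$$
The variable in brackets is positive and tends to $1/4$ in probability as $p\to\infty$. By Fatou's lemma, its expectation is bounded below uniformly in $p$. Hence $F'(0)\ge c\,\mathbb E\|D\|_F^2$.

*Second derivative.* We have $F''(t)=\mathbb E\,\mathcal D^2\varphi/16$, where
$$\mathcal D^2\varphi=4\varphi''\big((\operatorname{tr}D)^2+2\operatorname{tr}D^2\big)+16\varphi'''\big(\operatorname{tr}D\;y^\top Dy+2y^\top D^2y\big)+16\varphi''''(y^\top Dy)^2 .$$
Using $|\varphi^{(k)}(r)|\le Cp/r^k$ and $(\operatorname{tr}D)^2\le p\|D\|_F^2$, we get $|\mathcal D^2\varphi|\le Cp^2\|D\|_F^2/|y|^4$. The conditional covariance of $Y$ is at least $I/4$, so Anderson's inequality gives
$$\mathbb E\big[|Y|^{-4}\mid z\big]\le\frac{16}{(p-2)(p-4)}.$$
Thus $|F''(t)|\le C\,\mathbb E\|D\|_F^2$.

The right side of (3) is therefore at least $(ct-Ct^2)\,\mathbb E\|D\|_F^2$. Choose a small constant $t$ and apply (2). ∎

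### B.3 Sparse Graphs

For sparse graphs we need a larger perturbation. The next lemma keeps it positive definite without any assumption on the degrees.

**Lemma B.3.** Let $u\in\mathbb R^p$ have nonzero entries. Put $w_i=u_i^2$ and
$$S(u)=\tfrac12\sum_iw_i^2+\sum_{ij\in E(G)}w_iw_j.$$
Let $M(u)$ maximize the determinant among positive definite matrices that agree with $I+uu^\top$ on $G$. Then
$$\operatorname{tr}M(u)-p-\log\det M(u)\le6\,S(u).$$
Moreover, the factor $6$ can be replaced by $1$.

The maximizer is unique and continuous in $u$. Its trace is fixed by the constraints, so it suffices to exhibit one matrix satisfying the bound.

*Proof with factor 6.* Put $\delta_i=\sum_{j\sim i}w_j$. Call $i$ *heavy* if $\delta_i>1/2$ and *light* otherwise. For heavy $j$, let $T_j=u_j\theta+\xi_j$, where $\theta$ and the $\xi_j$ are independent standard normals.

For light $i$, let $\theta_i$ be the conditional mean of $\theta$ given the heavy neighbors of $i$. Explicitly, $\theta_i=\sum u_jT_j/(1+\sum w_j)$, with both sums over those neighbors. Hence
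$$\mathbb E\theta_i^2\le\delta_i,\qquad 0\le\mathbb E\theta_i\theta_j\le1.$$

On the light vertices, define $B_{ij}=u_iu_j(1-\mathbb E\theta_i\theta_j)$ if $i=j$ or $i\sim j$, and $B_{ij}=0$ otherwise. The off-diagonal part of $x^\top Bx$ is at most $\sum_ix_i^2\delta_i$ in absolute value, so $B\succeq-I/2$. Set $T_i=u_i\theta_i+\zeta_i$ for light $i$, with an independent $\zeta\sim\mathcal N(0,I+B)$.

The covariance $M$ of $T$ agrees with $I+uu^\top$ on $G$. Its heavy block has determinant at least one, so
$$\log\det M\ge\log\det(I+B)\ge\operatorname{tr}B-\|B\|_F^2.$$
It follows that
$$\operatorname{tr}M-p-\log\det M\le\sum_{\rm heavy}w_i+\sum_{\rm light}w_i\delta_i+\|B\|_F^2\le2\sum_iw_i\delta_i+2S(u)\le6S(u).$$

*Proof with factor 1.* We use the following theorem of [11]. For every finite graph $G'$ and every $x\in[0,1)$, there is a positive definite matrix with unit diagonal, entries $x$ on the edges, and determinant at least $(1-x^2)^{|E(G')|}$.

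After sign changes, assume $u_i>0$. For $t>0$, form $G'$ by replacing vertex $i$ with a clique of size $n_i=\lceil w_i/t\rceil$ and each edge with a complete bipartite graph. Apply the theorem with $x=t/(1+t)$, and multiply the resulting matrix by $1+t$.

In each clique, pass to an orthonormal basis that starts with the normalized all-ones vector. The first coordinates give a submatrix $M_t$ with diagonal $1+n_it$ and edge entries $t\sqrt{n_in_j}$. All other diagonal entries equal one. By the inequalities of Fischer and Hadamard,
$$\log\det M_t\ge\sum_in_i\log(1+t)+|E(G')|\log(1-x^2).$$
As $t\to0$, the right side tends to $\sum_iw_i-S(u)$. Any limit point of $M_t$ proves the claim. ∎

**Lemma B.4.** Suppose that $G$ contains the GCN. Let $Z\sim\mathcal N(0,\Sigma)$, let $0<\varepsilon\le c$, and put
$$M=M\big(\sqrt{\varepsilon/\lambda}\,Z\big),\qquad \kappa=\tfrac12\mathbb E[\operatorname{tr}M-p-\log\det M].$$
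If $\kappa\le p\varepsilon$, then
$$K(G)\ge\big(\tfrac14-C\varepsilon^{1/4}\big)p\varepsilon-\kappa-C(1+p\varepsilon)^{1/4}.$$

*Proof.* Write $\gamma_v=\mathcal N(0,v\Sigma)$.

*Step 1: two laws with the same clique marginals.* The matrices
$$A=\Sigma+\varepsilon ZZ^\top,\qquad A'=(\Sigma-\lambda I)+\lambda M$$
are positive definite and agree on $G$. The mixture of $\mathcal N(Z/\sqrt2,A/2)$ is the law of $((1+\sqrt\varepsilon\,\eta)Z+Z')/\sqrt2$, where $\eta\sim\mathcal N(0,1)$ and $Z'\sim\gamma_1$ are independent of each other and of $Z$. Conditioning on $\eta$ shows that this is exactly the mixture of $\gamma_V$, with
$$V=1+\sqrt\varepsilon\,\eta+\varepsilon\eta^2/2\ge\tfrac12.$$
The second law is that of $Y$, defined by $Y\mid Z\sim\mathcal N(Z/\sqrt2,A'/2)$.

*Step 2: the entropy of $Y$.* Replacing $M$ by $I$ would give $Y$ the law $\gamma_1$. Data processing therefore yields
$$\mathrm{KL}(Y\|\gamma_1)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,M)\,\|\,\mathcal N(0,I)\big)=\kappa.$$
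Since $\Theta$ vanishes on non-edges, $\operatorname{tr}\Theta A'=\operatorname{tr}\Theta A$, and hence $\mathbb E\,Y^\top\Theta Y=p\,\mathbb EV$. Consequently,
$$H(Y)-\mathbb EH(\gamma_V)=\tfrac p2\mathbb E[V-1-\log V]-\mathrm{KL}(Y\|\gamma_1)\ge\big(\tfrac14-C\sqrt\varepsilon\big)p\varepsilon-\kappa.\tag{4}$$

*Step 3: restoring the Gamma scale.* Let $\tau_0$ be an independent copy of $\tau$ conditioned on $\tau\le T:=\varepsilon^{-1/4}$. The density of $\tau_0/V$ at $y$, divided by the density of $\tau$, is
$$\frac{\mathbb E\big[V^{\nu/2}e^{\nu y(1-V)/2}\,\mathbf 1\{Vy\le T\}\big]}{\mathbb P(\tau\le T)}\le\frac{\mathbb E\big[V^{\nu/2}e^{\nu T\sqrt\varepsilon|\eta|}\big]}{1-1/T}\le\frac1\omega,$$
where $\omega=1-C\varepsilon^{1/4}>0$.

Fix $Q\in\mathcal M(G)$ with finite divergence, and put $X'=Y/\sqrt{\tau_0}$. We use nonnegativity of divergences, and then Lemma B.1 with $P_1$ the mixture of $\gamma_{V/\tau_0}$:
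$$\begin{aligned}\mathrm{KL}(P\|Q)&=\mathbb E\,\mathrm{KL}(\gamma_{1/\tau}\|Q)-I(\tau;X)\\&\ge\omega\,\mathbb E\,\mathrm{KL}(\gamma_{V/\tau_0}\|Q)-I(\tau;X)\\&\ge\omega\big[H(X')-\mathbb EH(\gamma_{V/\tau_0})\big]-I(\tau;X)\\&=\omega\big[H(Y)-\mathbb EH(\gamma_V)+I(\tau_0;X')\big]-I(\tau;X).\end{aligned}\tag{5}$$

*Step 4: the two information terms.* Let $L_0=\log(\chi^2_p/p)$, independent of $\tau$. Its variance is bounded and its density is at most $C\sqrt p$. Since $X^\top\Theta X$ is sufficient for $\tau$,
$$I(\tau;X)=H(L_0-\log\tau)-H(L_0)\le\tfrac12\log p+C.$$

Let $L=\log(Y^\top\Theta Y/p)$. The Gamma moment formula gives $\mathbb E\exp(\sqrt p\,|L_0|/4)\le C$. The Donsker–Varadhan inequality then gives $\mathbb E|L|\le C(1+\kappa)/\sqrt p$. The Laplace law maximizes entropy for a given absolute mean, and $\log\tau_0$ has bounded density. Thus
$$I(\tau_0;X')\ge H(L-\log\tau_0)-H(L)\ge\tfrac12\log p-\log(1+\kappa)-C.$$

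Insert these two bounds and (4) into (5). The remaining errors are $\log(1+\kappa)$ and $C\varepsilon^{1/4}\log p$. Both are at most $C(p\varepsilon)^{1/4}$. ∎

**Proof of Theorem 2.1(a).** Lemma B.2 gives the first term. For the second, add the edges of the GCN to $G$, which can only decrease $K(G)$. Take
$$\varepsilon=\frac{c_0\lambda^2p}{m+m_\Theta+p}$$
with a small constant $c_0$. Since $\mathbb EZ_i^2Z_j^2\le3$, Lemma B.3 with factor $6$ gives $\kappa\le9c_0\,p\varepsilon$. Lemma B.4 then gives $K(G)\ge p\varepsilon/16$ whenever $p\varepsilon$ exceeds a constant $C_1$. This suffices because $\bar m\le p^2$.

If $p\varepsilon\le C_1$, then $\lambda^2/(m+m_\Theta+p)\le C/p^2$. The claim follows from Lemma B.2 applied to the original graph. ∎

## C Upper Bounds and Asymptotic Constants

### C.1 Conditional Entropies

Let $\psi$ be the digamma function and put $\Lambda(a)=a\psi(a)-\log\Gamma(a)-a$. The entropy formula for the $t$-distribution [7] can be written as
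$$H(X_S)=\tfrac12\log\det\Sigma_{SS}+c_\nu|S|+\Lambda\big(\tfrac{\nu+|S|}2\big)-\Lambda\big(\tfrac\nu2\big),$$
where $c_\nu$ depends only on $\nu$. Hence, for $i\notin S$,
$$H(X_i\mid X_S)=\tfrac12\log\operatorname{Var}(Z_i\mid Z_S)+c_\nu+g(|S|),\qquad g(k)=\Lambda\big(\tfrac{\nu+k+1}2\big)-\Lambda\big(\tfrac{\nu+k}2\big).\tag{6}$$

We have $0<\Lambda'(a)\sim1/(2a)$ and $\Lambda''(a)\sim-1/(2a^2)$ as $a\to\infty$. Thus $0<g(k)\sim1/(2k)$. The function $g$ is nonincreasing, because conditioning reduces entropy when $\Sigma=I$. If $\Theta_{ij}=0$, the conditional mutual information quoted in Section 1 equals $g(p-2)-g(p-1)\sim1/(2p^2)$.

### C.2 Proof of Theorem 2.1(b)

Consider the hub model with $k$ hubs and $r=p-k$ other genes, and put $n=\nu+k$. By affine invariance, its divergence equals that of $t_r(n,0,I)$ from the Gaussian with the same covariance, namely $nI/(n-2)$.

The Fisher information matrix of this $t$-law for location has trace $J=r(n+r)/(n+r+2)$. Stam's inequality $H\ge\frac r2\log(2\pi e\,r/J)$ (see [13]) gives
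$$\mathrm{KL}(P\|Q)\le\frac r2\log\frac{n(n+r)}{(n-2)(n+r+2)}\le\frac{r(r+2)}{(\nu+k-2)(\nu+p+2)}.\tag{7}$$

The case $\bar m=0$ is trivial. Otherwise put $\rho=m_\Theta/\binom p2\le1/2$, and let $r\le p$ be minimal with $(1-\rho)\binom r2\ge\bar m$. By averaging, some set of $r$ genes contains at least $\bar m$ non-edges of the GCN. Make all other genes hubs. The resulting graph has at most $m$ edges.

Minimality gives $\binom{r-1}2<2\bar m$, so $r(r+2)\le C\bar m$. It also gives
$$\binom{r-1}2<\bar m+m_\Theta\le\binom p2-\frac m2,$$
so $(k+1)p\ge m/2$. Substituting both estimates in (7) proves the bound. ∎

### C.3 Proof of Proposition 2.1

**DAGs.** Order the genes topologically and let $d_i\le i-1$ be the in-degrees. The best conditionals are those of $P$, so (6) gives
$$K(G)=\sum_i\big[g(d_i)-g(i-1)\big].$$
The choice $d_i=\min(i-1,\lfloor d/2\rfloor)$ gives at most $(1+o(1))p/d$.

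For the converse, fix $\delta>0$ and discard the terms with $i\le\delta p$, which are nonnegative. The remaining values $g(i-1)$ sum to $O_\delta(1)$. We have $g(k)\ge(1-\delta)/(2(k+C_\delta))$ for all $k$, and $\sum_i d_i\le pd/2$. Jensen's inequality now gives $K(G)\ge((1-\delta)^3-o(1))p/d$. Let $\delta\to0$.

**Undirected lower bound.** Take $\varepsilon=1/(2d)$. Lemma B.3 with factor $1$ gives
$$\kappa\le\frac{\varepsilon^2}2\Big(m+\frac{3p}2\Big)=(1+o(1))\frac{p\varepsilon}8.$$
Since $\varepsilon\to0$ and $p\varepsilon\to\infty$, Lemma B.4 gives $K(G)\ge(1/16-o(1))p/d$.

**Undirected upper bound.** Fix a large $\Delta$ and use the hypercube model with $n=\lfloor d/(\Delta+2)\rfloor$. There are at most $p/((N-1)n)$ blocks. The number of edges is at most
$$\frac{N}{N-1}\cdot\frac{(\Delta+1)np}2+N^2n^2,$$
which is eventually below $pd/2$.

Consider one block. Under $P$, the cell directions are independent and uniform. Also $\ell_a=\theta+z_a$, where $\theta=-\log\tau$ and the $z_a$ are independent copies of $\log(\chi_n^2/n)$. The divergence of the block is the sum of two terms.

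The first is the mutual information between $\ell_o$ and the differences. It is at most $H(\theta+z_o)-H(\theta)$. This tends to zero, as one sees by bounding $H(\theta+z_o)$ by its cross-entropy against the density of $\theta$, which is proportional to $\exp(-\nu\theta/2-\nu e^{-\theta}/2)$.

The second is the divergence of the law of the differences from (1). By Stirling's formula, the divergence of $z_a$ from the Gaussian with the same mean and variance tends to zero. Cross-entropy against (1) involves only second moments, so data processing lets us replace the $z_a$ by Gaussians at cost $o(1)$. Diagonalizing the hypercube Laplacian then gives the limit
$$\frac12\sum_{j=1}^\Delta\binom\Delta j\big[-x_j-\log(1-x_j)\big],\qquad x_j=1-\frac{2j}\Delta.$$
The bracket is at most $x_j^2/2+C|x_j|^3\log\Delta$. Under the binomial weights on $\{0,\dots,\Delta\}$, the mean of $x_j^2$ is $1/\Delta$ and the mean of $|x_j|^3$ is $O(\Delta^{-3/2})$. The limit is therefore at most
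$$\frac N{4\Delta}\Big(1+\frac{C\log\Delta}{\sqrt\Delta}\Big).$$

By the chain rule, attaching a block also costs its conditional mutual information with the earlier blocks, given the root. By (6), this is at most $\sum_{k=n}^{Nn}g(k)\le C\Delta$, which is negligible compared with $N/\Delta$. The same bound covers the leftover genes.

Multiply by the number of blocks, let $p\to\infty$, and then let $\Delta\to\infty$. This gives $(1/4+o(1))p/d$. ∎

## D Total Variation

Fix an ordering of the genes, and write $f=\prod_i f_i$ and $q=\prod_i q_i$ as products of successive conditional densities. Define
$$h_i=1-\int\sqrt{f_iq_i}\,dx_i,$$
which is a function of $X_1,\dots,X_{i-1}$. All probabilities and expectations below are under $P$.

**Lemma D.1.** Suppose that $q_i$ depends on only $d_i$ predecessors, and put $\bar d_i=i-1-d_i$. For every $\delta>0$,
$$\mathbb P(h_i\le\delta^2)\le\begin{cases}C\delta\sqrt{(d_i+1)p/\bar d_i},&\bar d_i\ge2,\\[2pt] C\sqrt{\delta p},&\bar d_i=1.\end{cases}$$

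*Proof.* We may assume that $\delta$ is smaller than a constant. Write $R_S=X_S^\top\Sigma_{SS}^{-1}X_S$. The density $f_i$ is a univariate $t$-density with $\nu+i-1$ degrees of freedom and squared scale proportional to $\nu+R_{\{1,\dots,i-1\}}$.

Two such densities with squared scales $s<s'$ and arbitrary locations are at total variation distance at least $c\min(1,\log(s'/s))$. To see this, compare their masses on the interval of radius $\sqrt s$ around the first location, using unimodality.

Let $S$ be the set of predecessors on which $q_i$ depends, and condition on $X_S$. This fixes $q_i$. Since $\mathrm{TV}(f_i,q_i)\le\sqrt{2h_i}$, the triangle inequality shows that the event $h_i\le\delta^2$ confines
$$W=\log\frac{\nu+R_{\{1,\dots,i-1\}}}{\nu+R_S}$$
to an interval of length $C\delta$.

Given $X_S$, the variables $\tau(\nu+R_S)$ and $\tau(R_{\{1,\dots,i-1\}}-R_S)$ are independent chi-squares with $\nu+d_i$ and $\bar d_i$ degrees of freedom. Hence $W$ has conditional density
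$$\frac{e^{-aw}(1-e^{-w})^{b-1}}{\mathrm B(a,b)},\qquad a=\frac{\nu+d_i}2,\quad b=\frac{\bar d_i}2.$$
For $b\ge1$ this density is log-concave, and so it is bounded by $(\operatorname{Var}W)^{-1/2}$. Moreover,
$$\operatorname{Var}W=\psi'(a)-\psi'(a+b)\ge\frac b{a(a+b)}.$$
For $b=1/2$ the density is at most $C\sqrt{a/w}$. Integrating over the interval proves both bounds. ∎

**Proof of Theorem 2.2(a) and (c).** Put $L_i=\prod_{j\le i}\sqrt{q_j/f_j}$. Then
$$\mathbb E[L_i\mid X_1,\dots,X_{i-1}]=(1-h_i)L_{i-1},\qquad\mathbb EL_i^2\le1.$$

*The first bound in (a).* Use a topological ordering, so that $\sum_i\bar d_i=\bar m$. We have
$$\mathrm{TV}(P,Q)\ge\mathcal H:=1-\mathbb EL_p=\sum_i\mathbb E[L_{i-1}h_i].$$
If $\mathcal H>1/32$, we are done. Otherwise
$$\mathbb P(L_{i-1}<1/2)\le4\,\mathbb E(1-L_{i-1})^2\le8\mathcal H\le1/4.$$
Lemma D.1 gives $\mathbb P(h_i\ge c\,\bar d_i/p^2)\ge1/2$. The $i$-th summand is therefore at least $c\,\bar d_i/(8p^2)$, and summing proves the bound.

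*The small-overlap bounds.* Suppose that all indices in a set $\mathcal I$ satisfy $d_i\le k$ and $\bar d_i\ge p/4$. If $\sum_ih_i\le t$, at least half of these indices have $h_i\le2t/|\mathcal I|$. By Lemma D.1 and Markov's inequality,
$$\mathbb P\Big(\sum_ih_i\le t\Big)\le C\sqrt{t(k+1)/|\mathcal I|}.$$
Since $(1-h)e^h\le1$, successive conditioning gives $\mathbb E[L_p\exp(\sum_ih_i)]\le1$. Using $\min(1,L_p^2)\le L_p$ on the event $\sum_ih_i>t$, we obtain
$$1-\mathrm{TV}(P,Q)=\mathbb E\min(1,L_p^2)\le C\sqrt{t(k+1)/|\mathcal I|}+e^{-t}.\tag{8}$$

We may assume that $\alpha$ is small, since otherwise both remaining claims are trivial. Put $k=\lfloor4m/p\rfloor$.

For a DAG, at least $p/4$ vertices in the last half of the ordering have in-degree at most $k$. They form an admissible set $\mathcal I$. Take $t=\log(1/\alpha)$ in (8).

For an undirected graph, at least $p/2$ vertices have degree at most $k$. They contain an independent set $\mathcal I$ of size $\lceil p/(2(k+1))\rceil$. Place it last in the ordering. By the global Markov property, each $q_i$ with $i\in\mathcal I$ can be chosen to depend only on the neighbors of $i$. Now $(k+1)/|\mathcal I|\le C\beta$. Take $t=\log(2+1/\beta)$ in (8). ∎

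**Proof of Theorem 2.2(b).** Order the genes according to the given Gaussian DAG, and use the first $k=\lfloor m/(2p)\rfloor$ as hubs. Add an arrow from each hub to every later gene. The hub model factorizes over this DAG, which has at most $m$ edges.

Put $n=\nu+k$ and $r=p-k$, so that $n/r\asymp\alpha$. Conditional on the hubs, one affine map makes both laws spherical. Their overlap therefore equals that of the logarithmic squared radii, which have the laws of $U$ and $U+W$. Here
$$U=\log(\chi_r^2/r),\qquad W=\log\big((n-2)/\chi_n^2\big)$$
are independent.

By Stirling's formula, $U$ has density at least $c\sqrt r\,e^{-ru^2/2}$ on $|u|\le1$. Also $|U|\le C/\sqrt n$ with probability at least $1/2$, and $W$ has density at least $c\sqrt n$ on $|w|\le(C+1)/\sqrt n$. Thus $U+W$ has density at least $c\sqrt n$ on $|u|\le1/\sqrt n$.

Both densities are therefore at least $c\sqrt n$ on the interval $u^2\le\log(1+r/n)/r$. Integrating over this interval gives
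$$O(G)\ge c\sqrt{\frac nr\log\Big(1+\frac rn\Big)}\ge c\sqrt{\alpha\log(1/\alpha)}.\qquad∎$$
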